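# On the optimality of denoiser driven iterative regularization with early stopping and the saturation of equilibrium methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser can regularize an inverse problem through an equilibrium equation, as in Plug-and-Play (PnP) and Regularization by Denoising (RED), or through an iteration that is stopped early. We determine which Hölder rates each approach can guarantee for linear ill-posed problems. Let $K$ be any bounded set of images, possibly nonconvex, on which some method has worst-case error $O(\delta^\theta)$ at noise level $\delta$. We construct nonexpansive denoisers, independent of $\delta$, for which the denoiser driven iteration with the discrepancy principle attains this rate up to a logarithm. For equilibrium methods, which include Tikhonov regularization with any convex penalty, the best exponent that can be guaranteed is exactly $2\theta/(2+\theta)$. It falls to $\theta/2$ if the residual must be of the order of the noise. These limits hold even when the denoiser is designed for $K$, the operator and $\delta$, and an oracle selects the regularization parameter. Finally, for every prescribed contractive denoiser, we obtain order-optimal rates under Hölder source conditions of all orders with $O(\log(1/\delta))$ denoiser evaluations.

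## 1. Introduction

Many imaging tasks require the recovery of an image $u^\dagger$ from data

$$v^\delta=Gu^\dagger+\eta,\qquad \|\eta\|\le\delta, \tag{1.1}$$

where $G:U\to V$ is a compact linear operator between real Hilbert spaces. Since $G$ has no bounded inverse, a uniform rate of convergence requires that $u^\dagger$ belong to a restricted set $K$ of images. Realistic sets of this kind are not convex.

Variational regularization encodes such knowledge in a convex penalty $J$ and minimizes $\frac12\|Gu-v^\delta\|^2+\alpha J(u)$. RED [18] and PnP [24] encode it in a denoiser $D:U\to U$. They solve, respectively,

$$G^*(Gu-v^\delta)+\alpha(u-D(u))=0,\qquad u=D\big(u-\mu G^*(Gu-v^\delta)\big). \tag{1.2}$$

We call all three *equilibrium methods*. Convergence of PnP as $\delta\to0$ was proved for contractive denoisers in [6] and for linear ones in [9]. The analysis in [16] gives rates in a symmetric Bregman distance, corresponding to $O(\sqrt\delta)$ in norm for contractions. Recent work treats annealed denoisers [11], recovery with MMSE and network denoisers [25], and the training of nonexpansive networks [21].

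Bajpai, Giri, Jahn and Jha [1] proposed an alternative, *denoiser driven iterative regularization* (DDIR). For linear $G$ it has the form

$$u_{k+1}=u_k-\mu_kG^*(Gu_k-v^\delta)-\lambda_k\big(u_k-D_k(u_k)\big), \tag{1.3}$$

and it is stopped by the discrepancy principle

$$k_{\rm dp}=\min\{k\ge0:\ \|Gu_k-v^\delta\|\le\tau\delta\},\qquad \tau>1. \tag{1.4}$$

Their convergence analysis also covers nonlinear operators. It assumes that the true image is a fixed point of a contractive denoiser, so it applies to one image per denoiser, and it gives no rate. On the basis of experiments they argue that early stopping has advantages over PnP.

We show that there is such an advantage, and that it is a power of $\delta$. Call $K$ *$\theta$-stable* if $\|w-w'\|\le M\|G(w-w')\|^\theta$ on $K$. This holds exactly when some method has worst-case error $O(\delta^\theta)$ on $K$. The table gives the supremum of the exponents that each class of methods can guarantee on every bounded $\theta$-stable set. In each row, the convex penalty or the nonexpansive denoisers are chosen as well as possible for that set.

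| Method | Exponent | Case $\theta=1$ | Theorems |
|---|---|---|---|
| Equilibrium with residual at most $\tau\delta$ | $\theta/2$ | $1/2$ | 5.1, 5.5 |
| Equilibrium with any parameter choice | $2\theta/(2+\theta)$ | $2/3$ | 5.1, 5.5 |
| DDIR stopped by (1.4) | $\theta$ | $1$ | 4.1 |

Thus requiring nonexpansive denoisers does not lower the exponent of the stopped iteration, however nonconvex $K$ may be. The discrepancy principle guarantees twice the exponent as a stopping rule that it guarantees as a parameter choice rule. The first two rows assume a mild condition on the singular values.

The numbers $1/2$ and $2/3$ are the saturation exponents of quadratic Tikhonov regularization found by Groetsch [8]; see also [7], and [12] for nonlinear operators. That saturation belongs to one fixed penalty, and on a source set it disappears when the penalty is changed. Ours holds for all convex penalties and all nonexpansive denoisers at once.

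Rates for a given convex penalty under source conditions are proved in [2, 22], and rates under Hölder stability on balls in [3, 10]. Closest to our positive results are the regularizing networks of [19], in which a network supplies the components removed by a linear regularization. To our knowledge, neither the optimality of nonexpansive iterations on arbitrary sets nor a saturation theorem valid for all penalties has appeared before.

Section 2 collects the assumptions. Section 3 constructs the iteration and proves finite termination. Section 4 derives its rate and then treats a prescribed denoiser. Section 5 contains the comparison with equilibrium methods and a lower bound on the cost. Section 6 states the limitations.

## 2. Preliminaries and assumptions

Throughout, $\tau>1$ is fixed. The letter $C$ denotes constants independent of the noise level, the data and the true image in $K$.

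**Assumption 2.1.** The operator $G$ is compact and linear, has infinite rank, and is scaled so that $\|G\|=1$.

We write $(\sigma_n,e_n,f_n)_{n\ge1}$ for its singular system, with $Ge_n=\sigma_nf_n$ and $1=\sigma_1\ge\sigma_2\ge\dots>0$. We put $B=G^*G$. The kernel of $G$ is arbitrary. The next condition is needed only for the lower bounds in Section 5.

**Assumption 2.2.** $\log\sigma_{n+1}/\log\sigma_n\to1$ as $n\to\infty$.

It holds if $\sigma_n\asymp n^{-p}$ or $\sigma_n\asymp\exp(-cn^p)$ with $c,p>0$. It therefore includes both mildly and severely ill-posed problems.

### 2.1. Image models

**Definition 2.3.** Let $0<\theta\le1$. A nonempty set $K\subset U$ is a *$\theta$-stable model* if there are $M,R\ge1$ such that

$$\|w\|\le R,\qquad \|w-w'\|\le M\|G(w-w')\|^\theta\qquad(w,w'\in K). \tag{2.1}$$

The *worst-case error* of a method on $K$ is the supremum of its error over all $u^\dagger\in K$ and all data satisfying (1.1).

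A bounded set is $\theta$-stable if and only if some method has worst-case error $O(\delta^\theta)$ on it. Indeed, under (2.1) any $w\in K$ with $\|Gw-v^\delta\|\le\delta$ has error at most $M(2\delta)^\theta$. Conversely, the data $\frac12G(w+w')$ are admissible for both $w$ and $w'$ at noise level $\frac12\|G(w-w')\|$. Every method then has error at least $\frac12\|w-w'\|$ for one of them.

### 2.2. Denoisers and equilibria

A possibly set-valued operator $A$ on $U$ is *monotone* if $\langle a-a',u-u'\rangle\ge0$ whenever $a\in A(u)$ and $a'\in A(u')$. If $D$ is nonexpansive, then $A=I-D$ satisfies

$$\langle A(u)-A(u'),u-u'\rangle\ge\tfrac12\|A(u)-A(u')\|^2. \tag{2.2}$$

**Definition 2.4.** A *prior* is a pair $(A,\mu)$ with $A$ monotone and $\mu\in[0,2]$. A point $u$ is an *equilibrium* of this prior for the data $v^\delta$ if, for some $\alpha>0$,

$$G^*r\in\alpha A(u+\mu G^*r),\qquad r=v^\delta-Gu. \tag{2.3}$$

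Convex Tikhonov regularization corresponds to $(\partial J,0)$, and RED with a nonexpansive denoiser to $(I-D,0)$. PnP with step size $\mu>0$ and denoiser $hD+(1-h)I$ corresponds to $(I-D,\mu)$ and $\alpha=h/\mu$.

We use two classical theorems. By Kirszbraun's theorem [13], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By the Borsuk–Ulam theorem [14], a continuous map from a sphere centered at $0$ in $\mathbb R^n$ to $\mathbb R^{n-1}$ takes the same value at two antipodal points.

### 2.3. Landweber steps

Let $0<\mu\le1$, $S=I-\mu B$ and $N_t=\mu\sum_{i<t}S^iG^*$. The iterates $z_{t+1}=z_t-\mu G^*(Gz_t-v^\delta)$ satisfy

$$\begin{aligned} z_t-u^\dagger&=S^t(z_0-u^\dagger)+N_t\eta,\\ Gz_t-v^\delta&=GS^t(z_0-u^\dagger)-(I-\mu GG^*)^t\eta .\end{aligned} \tag{2.4}$$

The singular value expansion gives $\|N_t\|\le\sqrt t$. For $\mu=\frac12$ and $t\ge1$ it also gives $\|GS^t\|\le t^{-1/2}$.

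## 3. Denoiser driven iterative regularization

Fix a $\theta$-stable model $K$. On $K$, the well determined components of an image predict the poorly determined ones. The prediction map generally has a large Lipschitz constant. We embed it in a nonexpansive denoiser that also shrinks the well determined components. Landweber steps then undo the shrinkage, and they are stopped before noise spoils the prediction.

### 3.1. The method

For a scale $0<\ell\le1$, put

$$\varepsilon=M\ell^\theta,\qquad \omega=\frac{\ell}{2\varepsilon}\le\frac12,\qquad \gamma=\frac{\omega^2}{8}. \tag{3.1}$$

Let $P$ be the orthogonal projection onto the span of the $e_n$ with $\sigma_n\ge\omega$, and let $P'=I-P$. The following use of a net together with Kirszbraun's theorem is familiar from stable nonlinear approximation [4].

**Lemma 3.1.** There is an $\omega^{-1}$-Lipschitz map $\phi:V\to\operatorname{ran}P'$ with $\|\phi(GPw)-P'w\|\le2\varepsilon$ for all $w\in K$.

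*Proof.* Let $e=w-w'$ with $w,w'\in K$. If $\|e\|>\varepsilon$, then (2.1) gives

$$\|Ge\|\ge\ell(\|e\|/\varepsilon)^{1/\theta}\ge2\omega\|e\|.$$

Since $\|GP'e\|\le\omega\|e\|$, we have in all cases

$$\|e\|\le\max\{\varepsilon,\ \omega^{-1}\|GPe\|\}. \tag{3.2}$$

Choose a maximal subset $K_0\subset K$ whose distinct points satisfy $\|GP(w-w')\|\ge\omega\varepsilon$. By (3.2), the map $GPw\mapsto P'w$ is $\omega^{-1}$-Lipschitz on $GPK_0$. Let $\phi$ be a Kirszbraun extension.

For $w\in K$ there is $w_0\in K_0$ with $\|GP(w-w_0)\|<\omega\varepsilon$. Then $\|\phi(GPw)-P'w_0\|\le\varepsilon$, and $\|w-w_0\|\le\varepsilon$ by (3.2). ∎

Set $u_0=(R+3)e_1$ and $C_0=2R+3$, so that $\|u_0-w\|\le C_0$ on $K$. Writing $x=Pu$ and $y=P'u$, define

$$D^\ell(u)=x-B(x-u_0)+(1-2\gamma)y+2\gamma\,\phi\big(G(2x-u_0)\big). \tag{3.3}$$

**Proposition 3.2.** The map $D^\ell$ is nonexpansive.

*Proof.* Let $\Delta$ denote the difference between the values at two arguments. Since $0\le B\le I$,

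$$\|P\Delta D^\ell\|^2=\|(I-B)\Delta x\|^2\le\|\Delta x\|^2-\|G\Delta x\|^2.$$

Convexity of the squared norm gives

$$\|P'\Delta D^\ell\|^2\le(1-2\gamma)\|\Delta y\|^2+8\gamma\omega^{-2}\|G\Delta x\|^2.$$

Add the two inequalities and use $8\gamma=\omega^2$. ∎

The iteration proceeds in stages. For stage $j$ put $\delta_j=2^{-j}$ and $\ell_j=\sqrt j\,\delta_j$, and define $\varepsilon_j,\omega_j,\gamma_j$ by (3.1). Let $n_j$ be the smallest positive integer such that

$$C_0(n_j+1)(1-\gamma_j)^{n_j-1}\le\varepsilon_j, \tag{3.4}$$

and let $t_j=\lceil169\,\varepsilon_j^2/\delta_j^2\rceil$. With $c_\tau=6/(\tau-1)$, fix $j_0\ge1$ so that all $j\ge j_0$ satisfy

$$c_\tau\le\sqrt j,\qquad \ell_j\le1,\qquad 3C_0e^{-21j}\le\delta_j,\qquad (19+18c_\tau)\varepsilon_j\le C_0. \tag{3.5}$$

> **Algorithm 1 (DDIR for a model).** Start at $u_0$ and run (1.3) with $\mu_k=\lambda_k=\frac12$. For $j=j_0,j_0+1,\dots$ perform two phases.
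>
> 1. *Prediction:* take $n_j$ steps with $D_k=D^{\ell_j}$.
> 2. *Correction:* take $t_j$ steps with $D_k(u)=u+\delta_je_1$.
>
> Return the first iterate that satisfies (1.4).

Every $D_k$ is nonexpansive and is independent of $\delta$ and of the data. The correction phase is Landweber iteration with a small offset. The offset prevents (1.4) from stopping the method while the prediction is still coarse.

### 3.2. Stage estimates and finite termination

**Lemma 3.3.** Let $u^\dagger\in K$, $j\ge j_0$ and $\delta\le\ell_j$. Suppose that stage $j$ starts within distance $C_0$ of $u^\dagger$ and is run to its end.

(i) Every iterate produced in the prediction phase has residual norm at least $1$. Every iterate produced in the correction phase has residual norm at least $\delta_j$.

(ii) Every iterate $u$ of the correction phase satisfies

$$\|u-u^\dagger\|\le\varepsilon_j\Big(13+\frac{16\delta+2\|Gu-v^\delta\|}{\delta_j}\Big). \tag{3.6}$$

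(iii) The last iterate has residual norm at most $\delta+3\delta_j$.

*Proof.* We omit the index $j$, except in $\delta_j$ and $t_j$.

*Prediction phase.* Let $x_k$ and $y_k$ be the $P$ and $P'$ components of the iterate after $k$ steps of this stage. Put

$$X_k=2x_k-u_0-Pu^\dagger,\qquad Y_k=y_k-P'u^\dagger,$$

where $u_0$ is the fixed vector in (3.3). Then $\|X_0\|\le3C_0$ and $\|Y_0\|\le C_0$. Substituting (3.3) in (1.3) yields

$$\begin{aligned}X_{k+1}&=(I-B)X_k+PG^*\eta,\\ Y_{k+1}&=\big((1-\gamma)I-\tfrac12B\big)Y_k+\tfrac12P'G^*\eta+\gamma\big(\phi(GPu^\dagger+GX_k)-P'u^\dagger\big).\end{aligned}$$

Solving the first recursion in the singular basis gives $\|GX_k\|\le3C_0(1-\gamma)^k+\delta$. In the second we use $0\le B\le\omega^2$ on $\operatorname{ran}P'$, Lemma 3.1 and $\delta\le\ell=2\omega\varepsilon$. This gives

$$\begin{aligned}\|Y_{k+1}\|&\le(1-\gamma)\|Y_k\|+\tfrac12\omega\delta+\gamma\big(2\varepsilon+\omega^{-1}\|GX_k\|\big)\\ &\le(1-\gamma)\|Y_k\|+12\gamma\varepsilon+C_0(1-\gamma)^k .\end{aligned}$$

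By (3.4) and the identity $2(x_n-Pu^\dagger)=X_n+P(u_0-u^\dagger)$, we obtain

$$\|Y_n\|\le13\varepsilon,\qquad \|G(x_n-Pu^\dagger)\|\le3C_0. \tag{3.7}$$

Since $Be_1=e_1$, we have $\langle X_k,e_1\rangle=\langle\eta,f_1\rangle$ for $k\ge1$. Every iterate $u$ produced in this phase therefore satisfies

$$\langle Gu-v^\delta,f_1\rangle=\tfrac12\big(\langle u_0-u^\dagger,e_1\rangle-\langle\eta,f_1\rangle\big)\ge1.$$

*Correction phase.* Each step replaces this component of the residual by its average with $\delta_j$. This proves (i).

After $t$ steps, the iterate is the Landweber iterate with $\mu=\frac12$ plus $(1-2^{-t})\delta_je_1$. Since $\varepsilon\ge\delta_j$, we have $\sqrt{t_j}\le14\varepsilon/\delta_j$. Hence (2.4) and (3.7) give

$$\|P'(u-u^\dagger)\|\le13\varepsilon+14\varepsilon\delta/\delta_j.$$

Moreover,

$$\|P(u-u^\dagger)\|\le\omega^{-1}\|G(u-u^\dagger)\|\le\frac{2\varepsilon}{\delta_j}\big(\|Gu-v^\delta\|+\delta\big).$$

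These two bounds prove (ii).

Finally, (2.4) and (3.7) bound the last residual norm by

$$3C_0e^{-t_j\omega^2/2}+13\varepsilon\,t_j^{-1/2}+\delta+\delta_j.$$

Here $t_j\omega^2/2\ge169j/8\ge21j$. By (3.5) and the choice of $t_j$, each of the first two terms is at most $\delta_j$. ∎

**Theorem 3.4 (Finite termination).** For all sufficiently small $\delta$, all $u^\dagger\in K$ and all data satisfying (1.1), Algorithm 1 stops in the correction phase of a stage $j$ with

$$\delta/c_\tau\le\delta_j\le\tau\delta. \tag{3.8}$$

The estimate (3.6) holds for its output.

*Proof.* Let $j^*$ be the first index with $3\delta_{j^*}\le(\tau-1)\delta$. Take $\delta$ so small that $j^*>j_0$ and $\tau\delta<1$. For $j_0\le j\le j^*$ we then have $\delta\le c_\tau\delta_j\le\ell_j$.

Consider the iteration without stopping. If such a stage starts within distance $C_0$ of $u^\dagger$, then by Lemma 3.3(ii) and (iii) it ends within distance $(19+18c_\tau)\varepsilon_j\le C_0$. By induction, the lemma applies to all stages up to $j^*$.

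By (iii), the rule (1.4) is met no later than the end of stage $j^*$. The initial residual norm is at least $2$. By (i), the rule can therefore be met only in a correction phase with $\delta_j\le\tau\delta$. ∎

## 4. Convergence analysis

### 4.1. Rates on an arbitrary model

**Theorem 4.1.** Let Assumption 2.1 hold and let $K$ be a $\theta$-stable model. For all sufficiently small $\delta$, all $u^\dagger\in K$ and all data satisfying (1.1), Algorithm 1 satisfies

$$\|u_{k_{\rm dp}}-u^\dagger\|\le C\Big(\delta\sqrt{\log(1/\delta)}\Big)^{\theta},\qquad k_{\rm dp}\le C\,\delta^{2\theta-2}\log^2(1/\delta).$$

*Proof.* Let $j$ be the final stage. By (3.6), (3.8) and (1.4), the error is at most $(13+16c_\tau+2\tau c_\tau)\varepsilon_j$. We have $\varepsilon_j=M(\sqrt j\,\delta_j)^\theta$, and (3.8) gives $\delta_j\le\tau\delta$ and $j\le C\log(1/\delta)$. This proves the first bound.

For the second, note that $\gamma_i\varepsilon_i\ge\ell_i^2/(32M)$. Thus (3.4) gives $n_i\le Ci/\gamma_i\le C\varepsilon_i^2/\delta_i^2$. Stage $i$ consequently has at most $Ci^\theta\delta_i^{2\theta-2}$ steps. Sum over $i\le j$. ∎

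By Section 2.1, every Hölder rate that any method attains on a bounded set is therefore attained, up to a logarithm, by (1.3) and (1.4) with nonexpansive denoisers.

### 4.2. Rates for a prescribed denoiser

Now let $D$ be a given contraction with constant $q\in(0,1)$. We assume neither a symmetric Jacobian nor $D(u^\dagger)=u^\dagger$. Fix $0<\mu\le1$ with $\mu<2-2/\tau$, and let $0<\delta<1$.

In [1], the weight of the denoiser is reduced as the residual becomes small. Here the denoiser is applied only when the residual is small. Alternating denoising with a data consistency step is a known strategy [23]. We implement that step by a stopped Landweber iteration.

> **Algorithm 2 (DDIR for a given denoiser).** Let $L(z)$ denote Landweber iteration with step size $\mu$, started at $z$ and stopped by (1.4).
>
> 1. Choose any $u_0$ and set $w_0=L(u_0)$.
> 2. Compute $w_{i+1}=L(D(w_i))$ for $0\le i<n$, where $n=\lceil\log\delta/\log q\rceil$.
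> 3. Return $w_n$.

This is (1.3) with $(\mu_k,\lambda_k)\in\{(\mu,0),(0,1)\}$. The next lemma is a standard form of the quasi-optimality of the discrepancy principle, based on the monotonicity argument of [5].

**Lemma 4.2.** The map $L$ is well defined, and for every integer $t\ge0$,

$$\|L(z)-u^\dagger\|\le\|S^t(z-u^\dagger)\|+(\tau+1)\sqrt t\,\delta.$$

*Proof.* Put $z_0=z$ and $r_k=Gz_k-v^\delta$. As long as $\|r_k\|>\tau\delta$,

$$\|z_{k+1}-u^\dagger\|^2-\|z_k-u^\dagger\|^2=-2\mu\langle r_k,r_k+\eta\rangle+\mu^2\|G^*r_k\|^2\le-\mu\big(2-\tfrac2\tau-\mu\big)\|r_k\|^2.$$

Hence the stopping index $k^*$ is finite and the error decreases up to $k^*$. For $t\le k^*$ the claim follows from (2.4). For $t>k^*$ use (2.4) together with

$$\|z_t-z_{k^*}\|=\|N_{t-k^*}r_{k^*}\|\le\sqrt t\,\tau\delta.\qquad∎$$

**Theorem 4.3.** Under Assumption 2.1, Algorithm 2 has the following properties.

(i) For every $u^\dagger\in U$, with $\xi=u^\dagger-D(u^\dagger)$,

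$$\|w_n-u^\dagger\|\le\delta\|u_0-u^\dagger\|+\frac1{1-q}\inf_{t\in\mathbb N_0}\Big\{\|S^t\xi\|+(\tau+1)\sqrt t\,\delta\Big\}. \tag{4.1}$$

(ii) For each $v\in\operatorname{ran}G$, exactly one solution of $Gu=v$ satisfies $u-D(u)\perp\ker G$. If $\|v^\delta-v\|\le\delta\to0$, the output converges in norm to this solution.

(iii) For every $\nu>0$, the worst-case error on

$$K_\nu=\{u:\ u-D(u)=B^\nu p\text{ for some }\|p\|\le1\}$$

is $O(\delta^{2\nu/(2\nu+1)})$. No method has worst-case error $o(\delta^{2\nu/(2\nu+1)})$ on $K_\nu$.

*Proof.* (i) We have $D(w_i)-u^\dagger=(D(w_i)-D(u^\dagger))-\xi$. Lemma 4.2 therefore gives, for every $t$,

$$\|w_{i+1}-u^\dagger\|\le q\|w_i-u^\dagger\|+\|S^t\xi\|+(\tau+1)\sqrt t\,\delta.$$

Iterate this inequality, using $\|w_0-u^\dagger\|\le\|u_0-u^\dagger\|$ and $q^n\le\delta$.

(ii) Let $\Pi$ be the projection onto the affine set of solutions. The solutions in question are the fixed points of the contraction $\Pi\circ D$, so there is exactly one. Since $S^t\xi\to0$ for $\xi\perp\ker G$, convergence follows from (4.1).

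(iii) The map $A=I-D$ is bijective and satisfies

$$(1-q)\|u-u'\|\le\|A(u)-A(u')\|\le2\|u-u'\|.$$

In particular $K_\nu$ is bounded. On $K_\nu$ we have $\|S^t\xi\|\le Ct^{-\nu}$, and the choice $t=\lceil\delta^{-2/(2\nu+1)}\rceil$ gives the rate.

For the lower bound, consider the sphere of radius $\sigma_m^{2\nu}$ in $\operatorname{span}\{e_1,\dots,e_m\}$. It is mapped into $K_\nu$ by $A^{-1}$. By the Borsuk–Ulam theorem it contains a point $\xi$ for which $e=A^{-1}(\xi)-A^{-1}(-\xi)$ is orthogonal to $e_1,\dots,e_{m-1}$. Then

$$\|e\|\ge\sigma_m^{2\nu},\qquad \|Ge\|\le\sigma_m\|e\|\le\frac{2\sigma_m^{2\nu+1}}{1-q}.$$

By the midpoint argument of Section 2.1, every method has worst-case error at least $\frac12\sigma_m^{2\nu}$ at noise level $\sigma_m^{2\nu+1}/(1-q)$. Let $m\to\infty$. ∎

For Lipschitz stable models, one contraction can replace the sequence used in Algorithm 1.

**Corollary 4.4.** For every $1$-stable model there is a contraction, independent of $\delta$, for which Algorithm 2 has worst-case error $O(\delta\sqrt{\log(1/\delta)})$.

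*Proof.* Here $\omega=1/(2M)$, and the argument for (3.2) gives $\|w-w'\|\le\omega^{-1}\|GP(w-w')\|$ on all of $K$. We may therefore choose $\phi$ with $\phi(GPw)=P'w$ on $K$. Put

$$D(u)=(I-B)x+(1-2\gamma)y+2\gamma\phi(Gx).$$

The computation in Proposition 3.2 now gives $\|\Delta D\|^2\le(1-2\gamma)\|\Delta u\|^2$. For $w\in K$ we have $w-D(w)=BPw$, so $\|S^t\xi\|\le Re^{-\mu\omega^2t}$. Take $t=\lceil\log(1/\delta)/(\mu\omega^2)\rceil$ in (4.1). ∎

## 5. Comparison with equilibrium methods and discussion

### 5.1. Rates attained by convex penalties

For a $\theta$-stable model, define

$$J(u)=\sup_{w\in K}\Big\{\langle Gw,Gu\rangle-\tfrac12\|Gw\|^2+\tfrac12\big(\|u-w\|/M\big)^{2/\theta}\Big\}.$$

This function is convex, coercive and bounded on bounded sets, hence continuous. The supremum is the usual device for extending a convex function with prescribed subgradients. Using $\frac12\|Gu\|^2$ to offset the nonconvexity of a penalty is also the idea behind convex-nonconvex regularization [20].

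**Theorem 5.1.** Let $u^\dagger\in K$ and $0<\rho\le\frac12$. Every minimizer $u$ of

$$\tfrac12\|Gu-v^\delta\|^2+\rho(1-\rho)J\big(u/(1-\rho)\big) \tag{5.1}$$

satisfies

$$\|u-u^\dagger\|\le\rho R+M(2\delta^2/\rho)^{\theta/2},\qquad \|Gu-v^\delta\|\le\delta+\rho R.$$

For small $\delta$, the choice $\rho=\delta^{2\theta/(2+\theta)}$ gives error $O(\delta^{2\theta/(2+\theta)})$. The choice $\rho=(\tau-1)\delta/R$ gives error $O(\delta^{\theta/2})$ and residual norm at most $\tau\delta$.

*Proof.* Minimizers exist by convexity, continuity and coercivity. Put

$$\Psi(z)=J(z)-\tfrac12\|Gz\|^2=\tfrac12\sup_{w\in K}\Big\{(\|z-w\|/M)^{2/\theta}-\|G(z-w)\|^2\Big\}.$$

By (2.1), $\Psi$ vanishes on $K$. Substituting $u=(1-\rho)z$ in (5.1) shows that $z$ minimizes $\frac12\|Gz-v^\delta\|^2+\rho\Psi(z)$.

Compare its value with the value at $u^\dagger$, and bound $\Psi(z)$ from below by taking $w=u^\dagger$. For $e=z-u^\dagger$ this gives

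$$(1-\rho)\|Ge\|^2-2\langle Ge,\eta\rangle+\rho(\|e\|/M)^{2/\theta}\le0.$$

Multiplying by $1-\rho$ and completing the square, we find

$$\|(1-\rho)Ge-\eta\|^2+\rho(1-\rho)(\|e\|/M)^{2/\theta}\le\delta^2. \tag{5.2}$$

Both estimates follow from $u-u^\dagger=(1-\rho)e-\rho u^\dagger$. ∎

**Remark 5.2.** The term $\rho R$ is a loss of contrast, the effect that motivated Bregman iteration [17]. For $\rho=\frac12$, (5.2) shows that the rescaled point $2u$ has error at most $M(2\delta)^\theta$. That point minimizes a functional with the generally nonconvex penalty $\Psi/2$. The lower bounds below concern the equilibria themselves. They do not apply to post-processed outputs or to nonconvex penalties.

### 5.2. Saturation

We first bound the number of well separated small residuals that one prior can produce. The proof uses Minty's change of variables [15]. The parameter $\alpha$ may differ from one equilibrium to another.

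**Lemma 5.3.** Let $\Lambda$ be a bounded subset of a finite-dimensional subspace $F\subset V$. Let $(A,\mu)$ be a prior and put $T=I-\mu GG^*$. Suppose that $u_1,\dots,u_N$, with $N\ge2$, are equilibria for data $v_1,\dots,v_N\in\Lambda$. Suppose also that for some $\zeta>0$ their residuals $r_i=v_i-Gu_i$ satisfy

$$\|r_i\|\le\varrho\le1,\qquad \langle T(r_i-r_j),r_i-r_j\rangle\ge\zeta^2\quad(i\ne j).$$

Then $N\le C(\varrho/\zeta^2)^{1+\dim F/2}$, where $C$ depends only on $\dim F$ and a bound for $\Lambda$.

*Proof.* For a pair $i\ne j$, write $\Delta r=r_i-r_j$ and $\bar r=\frac12(r_i+r_j)$, and likewise for other quantities. Put $g=\Delta v-T\Delta r$. Since $G(u_i+\mu G^*r_i)=v_i-Tr_i$, monotonicity and (2.3) give

$$\alpha_i^{-1}\langle r_i,g\rangle-\alpha_j^{-1}\langle r_j,g\rangle\ge0.$$

Thus $\max\{\langle r_i,g\rangle,-\langle r_j,g\rangle\}\ge0$. This maximum equals $|\langle\bar r,g\rangle|+\frac12\langle\Delta r,g\rangle$, so

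$$|\langle\bar r,g\rangle|+\tfrac12\langle\Delta r,\Delta v\rangle\ge\tfrac12\zeta^2. \tag{5.3}$$

Let $p_i$ be the orthogonal projection of $r_i/\varrho$ onto $F$, and let $z_i=v_i+p_i$. Put $h=\zeta/(3\sqrt\varrho)$. Since $\|T\|\le1$, we have $\zeta\le2\varrho$ and $h\le1$.

The points $z_i$ lie in a fixed ball of $F$. Partition this ball into at most $Ch^{-\dim F}$ cells of diameter at most $h$. Fix a cell and a point $c$ in it. For $z_i$ in this cell define

$$\Phi_i=\varrho\langle p_i,z_i-c\rangle-\tfrac\varrho2\|p_i\|^2-\tfrac12\langle Tr_i,r_i\rangle .$$

Then $|\Phi_i|\le2\varrho$. For two indices in the cell, expanding and using $\Delta v\in F$ gives

$$\Delta\Phi=\langle\bar r,g\rangle+\varrho\langle\Delta p,\bar z-c\rangle,\qquad \langle\Delta r,\Delta v\rangle=\varrho\langle\Delta p,\Delta z\rangle-\varrho\|\Delta p\|^2.$$

Both $\|\bar z-c\|$ and $\|\Delta z\|$ are at most $h$. Hence (5.3) implies

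$$\tfrac12\zeta^2\le|\Delta\Phi|+\varrho\big(\tfrac32h\|\Delta p\|-\tfrac12\|\Delta p\|^2\big)\le|\Delta\Phi|+\tfrac98\varrho h^2=|\Delta\Phi|+\tfrac18\zeta^2.$$

The values $\Phi_i$ in one cell are therefore at least $\frac38\zeta^2$ apart. Each cell contains at most $Ch^{-2}$ indices, and so $N\le Ch^{-2-\dim F}$. ∎

We next construct models in which each point of a fine grid of well determined components carries its own poorly determined component.

Fix an integer $m\ge1$, a number $s\in(0,1)$ and an exponent $\beta>\theta$. Put $F=\operatorname{span}\{f_1,\dots,f_{m+1}\}$. For $\ell\in\{2^{-1},2^{-2},\dots\}$ let

$$\Lambda_\ell=\{\ell(i_1f_1+\dots+i_mf_m+f_{m+1}):\ i_1,\dots,i_m\in\{1,\dots,1/\ell\}\}.$$

These sets are uniformly bounded, and $\Lambda_\ell$ has $\ell^{-m}$ elements.

**Lemma 5.4.** Under Assumptions 2.1 and 2.2 there is a compact $\theta$-stable model $K$ with the following property. For every sufficiently small dyadic $\ell$ there are a space $H_\ell$, spanned by vectors $e_n$ with $n>m+1$ and $\ell^{\beta-\theta+s}\le\sigma_n\le\ell^{\beta-\theta}$, and points $u(v)\in K$ for $v\in\Lambda_\ell$, such that

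$$\|Gu(v)-v\|\le\ell^\beta,\qquad \|P_{H_\ell}(u(v)-u(v'))\|\ge3\ell^{\theta+s}\quad(v\ne v'). \tag{5.4}$$

Here $P_{H_\ell}$ is the orthogonal projection onto $H_\ell$.

*Proof.* Fix an integer $d>m/s$. Let $n$ be the last index with $\sigma_n>\ell^{\beta-\theta}$. By Assumption 2.2, $\sigma_{n+d}=\sigma_n^{1+o(1)}$ as $\ell\to0$. For small $\ell$ we may therefore take $H_\ell=\operatorname{span}\{e_{n+1},\dots,e_{n+d}\}$.

By comparison of volumes, the ball of radius $\ell^\theta$ in $H_\ell$ contains at least $3^{-d}\ell^{-sd}$ points at mutual distance at least $3\ell^{\theta+s}$. For small $\ell$ this number exceeds $\ell^{-m}$. Assign distinct such points $y(v)$ to the elements $v\in\Lambda_\ell$.

Let $x(v)\in\operatorname{span}\{e_1,\dots,e_{m+1}\}$ solve $Gx(v)=v$, and put $u(v)=x(v)+y(v)$. Then (5.4) holds.

Let $K$ be the closure of all these points, over all small dyadic $\ell$. It is compact because each $\Lambda_\ell$ is finite, the $x(v)$ are bounded in a finite-dimensional space, and $\|y(v)\|\le\ell^\theta$.

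Finally, take distinct $v\in\Lambda_\ell$ and $v'\in\Lambda_{\ell'}$ with $\ell'\le\ell$. Then $\|v-v'\|\ge\ell/2$. By boundedness and orthogonality,

$$\|u(v)-u(v')\|\le\sigma_{m+1}^{-1}\|v-v'\|+2\ell^\theta\le M\|v-v'\|^\theta\le M\|G(u(v)-u(v'))\|^\theta$$

for a suitable $M$. This inequality passes to the closure. ∎

**Theorem 5.5 (Saturation).** Let Assumptions 2.1 and 2.2 hold, and let $0<\theta\le1$.

(i) For every $\kappa>2\theta/(2+\theta)$ there are a compact $\theta$-stable model $K$ and $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, and let any collection of at most $1/\delta$ priors be given. Then there are $u^\dagger\in K$ and data satisfying (1.1) such that

$$\|u-u^\dagger\|>\delta^\kappa$$

for every equilibrium $u$ of every prior in the collection, with any $\alpha>0$.

(ii) The same holds for every $\kappa>\theta/2$ if only equilibria with $\|Gu-v^\delta\|\le\tau\delta$ are admitted.

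*Proof.* Put $\beta=1+\theta/2-3s$ in case (i) and $\beta=2-6s$ in case (ii). Choose $s\in(0,\frac16)$ so small that $\beta\kappa>\theta+s$. Then $\beta>\theta$ and $\beta+2s\le2$.

Let $F_0$ be the span of the $f_n$ with $\sigma_n>\frac12$, and let $n_0=\dim F_0$. Choose $m$ with

$$sm>5+2n_0, \tag{5.5}$$

and take $K$ from Lemma 5.4. Given a small $\delta$, let $\ell$ be the largest dyadic number with $\ell^\beta\le\delta$. Then $\delta\le4\ell^\beta$ and $\delta^\kappa\le\ell^{\theta+s}$.

By (5.4), each $v\in\Lambda_\ell$ is admissible data for $u(v)$. Suppose that the assertion fails at this $\delta$. Then for each $v\in\Lambda_\ell$ there is an admitted equilibrium $\hat u(v)$ with

$$\|\hat u(v)-u(v)\|\le\ell^{\theta+s}.$$

Its residual $r(v)=v-G\hat u(v)$ has norm at most $\varrho$, where $\varrho=2\ell^\theta$ in case (i) and $\varrho=4\tau\ell^\beta$ in case (ii). For small $\ell$ we have $\varrho\le1$.

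*Separation of the residuals.* For $v\ne v'$, (5.4) gives $\|P_{H_\ell}(\hat u(v)-\hat u(v'))\|\ge\ell^{\theta+s}$. The data are orthogonal to $GH_\ell$. Hence the component of $r(v)-r(v')$ in $GH_\ell$ has norm at least

$$\ell^{\beta-\theta+s}\,\ell^{\theta+s}=\ell^{\beta+2s}=:2\zeta.$$

For small $\ell$, the space $GH_\ell$ is orthogonal to $F_0$. In both cases the choice of $\beta$ gives

$$\varrho/\zeta^2\le C\ell^{-2+2s}. \tag{5.6}$$

*Counting.* Partition the unit ball of $F_0$ into at most $C\zeta^{-n_0}$ cells of diameter at most $\zeta$. Classify each $v\in\Lambda_\ell$ by the prior used for $\hat u(v)$ and by the cell containing the projection of $r(v)$ onto $F_0$. There are at most $C\delta^{-1}\zeta^{-n_0}\le C\ell^{-2-2n_0}$ classes.

The operator $T=I-\mu GG^*$ leaves $F_0$ and $F_0^\perp$ invariant. It is at least $-1$ on $F_0$ and at least $\frac12$ on $F_0^\perp$. Distinct members of one class therefore satisfy

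$$\langle T\Delta r,\Delta r\rangle\ge\tfrac12(2\zeta)^2-\zeta^2=\zeta^2.$$

By Lemma 5.3 and (5.6), each class has at most $C\ell^{-(1-s)(m+3)}$ members. Consequently,

$$\ell^{-m}\le C\,\ell^{-2-2n_0-(1-s)(m+3)},$$

with $C$ independent of the priors. By (5.5), this is false for small $\ell$. ∎

The collection of priors may depend on $K$, $G$ and $\delta$. The choice among them, the parameter $\alpha$, and the choice among several equilibria may even depend on $u^\dagger$. Together with Theorems 4.1 and 5.1, this establishes the table in the introduction. No method can improve its last row: for $\theta<1$ take $D=0$ and $2\nu/(2\nu+1)=\theta$ in Theorem 4.3(iii), and for $\theta=1$ take the segment $[0,1]e_1$.

### 5.3. The number of denoiser evaluations

The same models show that the polynomial cost in Theorem 4.1 is necessary.

**Proposition 5.6.** Let Assumptions 2.1 and 2.2 hold. Let $0<\kappa\le\theta<1$ and $0<p<2\kappa(1-\theta)/\theta$. There is a compact $\theta$-stable model on which the following holds for all small $\delta$.

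Consider (1.3) with nonexpansive $D_k$ and $\mu_k,\lambda_k\in[0,\frac12]$. Suppose that these and the initial guess do not depend on the data. Suppose that the iteration is stopped, by any rule, at an index $k\le\delta^{-3}$ with $\sum_{i<k}\lambda_i\le\delta^{-p}$. Then its worst-case error exceeds $\delta^\kappa$.

*Proof.* Run the iteration on two data vectors with $v-v'=Gx$. Put

$$E_k=u_k-u_k'-x,\qquad a_k=(I-D_k)(u_k)-(I-D_k)(u_k').$$

Then $E_0=-x$ and $E_{k+1}=E_k-\mu_kBE_k-\lambda_ka_k$. The inequality $\|a+b\|^2\le4\|a\|^2+\frac43\|b\|^2$ gives

$$\|\mu_kBE_k+\lambda_ka_k\|^2\le2\mu_k\|GE_k\|^2+\tfrac23\lambda_k\|a_k\|^2.$$

Together with (2.2), this yields

$$\|E_{k+1}\|^2-\|E_k\|^2\le\lambda_k\big(2\|a_k\|\|x\|-\tfrac13\|a_k\|^2\big)\le3\lambda_k\|x\|^2.$$

Hence $\|u_k-u_k'\|\le C\delta^{-p/2}\|x\|$ at every permitted stopping index.

Put $\beta=(\theta+2s)/\kappa$, with $s>0$ so small that $\beta p/2<1-\theta-2s$. Choose $m\ge3\beta/s$ and take $K$ from Lemma 5.4. Let $\ell$ be the largest dyadic number with $\ell^\beta\le\delta$. For small $\delta$ we have $\delta^\kappa\le\ell^{\theta+s}$.

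At least $\frac12\ell^{3\beta-m}$ points of $\Lambda_\ell$ share a stopping index. Since they lie in an $m$-dimensional unit cube, two of them are within distance $C\ell^{1-3\beta/m}\le C\ell^{1-s}$. Their difference is $Gx$ with $\|x\|\le C\ell^{1-s}$.

If the worst-case error were at most $\delta^\kappa$, then by (5.4) the two outputs would be at least $\ell^{\theta+s}$ apart. This would give $\ell^{\theta+s}\le C\ell^{1-s-\beta p/2}$, which is false for small $\ell$. ∎

Letting $\kappa\uparrow\theta$ shows that the exponent $2-2\theta$ in the cost of Algorithm 1 cannot be lowered within this class of iterations. Letting $\kappa\downarrow0$ shows that prescribed weights $\lambda_k=O(1/k)$ guarantee no Hölder rate within $\delta^{-3}$ steps. This is the order of decay used in the experiments of [1], although the proposition does not cover the data-dependent factors used there.

## 6. Conclusion

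For compact linear operators, nonexpansive denoisers and the discrepancy principle attain, up to a logarithm, every Hölder rate that is attainable on a bounded set of images. Equilibria of convex penalties or nonexpansive denoisers guarantee exactly the smaller exponents $2\theta/(2+\theta)$ and $\theta/2$. For a prescribed contraction, logarithmically many denoiser evaluations give optimal rates of every Hölder order.

These results have limits. The denoisers in Theorem 4.1 depend on both the model and the operator, and we give no procedure for training or efficiently evaluating them. The saturation theorem concerns the worst model with a given stability exponent, so equilibrium methods can be optimal on particular models. We have not treated nonlinear operators. It also remains open whether the logarithm in Theorem 4.1 is necessary, and whether one denoiser can replace the sequence when $\theta<1$.
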